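# TWO-SIDED DIFFERENCE RULES FOR FRÉCHET SUBGRADIENTS: THE OPTIMAL CONSTANT AND THE CASE OF EQUALITY

Claude

*Autonomous unpublished manuscript*

The difference rule of Mordukhovich, Nam, and Yen estimates the Fréchet subdifferential of $\varphi-\psi$ from above. For $\psi$ finite near the reference point and subdifferentiable at it, we prove a reverse estimate by an $\varepsilon$-subdifferential, valid for all $\varphi$ in any Banach space, with the least possible $\varepsilon$. This constant equals the error of first-order approximation of $\psi$ by finitely many of its subgradients, for all such $\psi$, if and only if the space contains no copy of $\ell_1$. We also characterize, in every Banach space, the functions $\psi$ for which the rule is an equality for all $\varphi$. In spaces with the reciprocal Dunford–Pettis property, which include all Asplund spaces, the criterion is that the subdifferential be norm compact and that its support function give a first-order expansion of $\psi$.

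**Keywords:** Fréchet subgradients; Difference and chain rules; Spaces not containing $\ell_1$; Measure of noncompactness; Difference programming; Sharp minima

**Mathematics Subject Classification 2020:** Primary: 49J52; Secondary: 46B20, 90C26

## 1 Introduction

We study how much information is lost in the difference rule for Fréchet subgradients. Let $\varphi\colon X\to\overline{\mathbb R}:=[-\infty,\infty]$ be a function on a Banach space, finite at $\bar x$. Its *$\varepsilon$-subdifferential* at $\bar x$ is

$$\widehat\partial_\varepsilon\varphi(\bar x):=\Big\{x^*\in X^*\Big|\ \liminf_{h\to0}\frac{\varphi(\bar x+h)-\varphi(\bar x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\},\qquad 0\le\varepsilon\le\infty,$$

and $\widehat\partial\varphi(\bar x):=\widehat\partial_0\varphi(\bar x)$ is the *Fréchet subdifferential*. Mordukhovich, Nam, and Yen [11, Theorem 3.1] proved that

$$\widehat\partial(\varphi-\psi)(\bar x)\subset\bigcap_{y^*\in\widehat\partial\psi(\bar x)}\big[\widehat\partial\varphi(\bar x)-y^*\big]\tag{1.1}$$

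whenever $\widehat\partial\psi(\bar x)\ne\emptyset$, and they derived calculus rules and necessary optimality conditions from it. An upper estimate, however, cannot certify that a functional is a subgradient or that a point is stationary. That requires an inclusion in the opposite direction.

The known equalities restrict both functions. Martínez-Legaz and Seeger [10] gave a formula of this kind for the approximate subdifferentials of convex analysis. For functions on $\mathbb R^n$ with sublinear Hadamard derivatives, equality in (1.1) belongs to quasidifferential calculus [6]. The closest result is due to Amahroq, Penot, and Syam [1]: equality holds if $\varphi$ and $\psi$ are *approximately starshaped* at $\bar x$ and $\widehat\partial\psi$ is *gap-continuous* there. Penot [14] and Boţ and Nechita [3] obtained counterparts for Dini–Hadamard subgradients. These are sufficient conditions, and they generally do not allow $\varphi$ to contain the indicator function of a nonconvex constraint set.

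Our aim is to reverse (1.1) with *no assumption on $\varphi$* beyond finiteness at $\bar x$. For $\psi$ finite near $\bar x$ with $C:=\widehat\partial\psi(\bar x)\ne\emptyset$, we obtain the following results.

- In any Banach space, the right-hand side of (1.1) lies in $\widehat\partial_\kappa(\varphi-\psi)(\bar x)$, where the constant $\kappa\in[0,\infty]$ defined in (2.3) does not depend on $\varphi$ and cannot be decreased (Theorem 3.1).
- The constant $\kappa$ equals the error of approximating $\psi$ by finitely many elements of $C$, for all such $\psi$, *if and only if* $X$ contains no copy of $\ell_1$ (Theorem 3.4).
- In any Banach space, we give a *necessary and sufficient* condition for (1.1) to be an equality for all $\varphi$. If $X$ has the reciprocal Dunford–Pettis property, the condition says that $C$ is norm compact and that its support function gives a first-order expansion of $\psi$ (Theorem 3.5).

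The first result is elementary, and the work lies in computing $\kappa$. This constant is defined through sequences, while $C$ may be nonseparable and need not be weak\* closed. We handle this by combining a Lindelöf property of Fréchet subdifferentials with the Bourgain–Fremlin–Talagrand theorem. For the approximately starshaped $\varphi$ of [1], we also replace the two assumptions on $\psi$ by a single one that is necessary and sufficient.

Section 2 introduces the constants and recalls the facts from Banach space theory that we use. Section 3 contains the difference and chain rules. Section 4 gives examples, including a space with no complemented copy of $\ell_1$ in which equality for all $\varphi$ does not force $C$ to be compact. Section 5 treats stationary points and sharp minima.

All spaces are real, nonzero, and Banach. We write $\mathbb B^*$ for the closed unit ball of $X^*$ and $\sigma_D(h):=\sup_{y^*\in D}\langle y^*,h\rangle$ for the support function of $D\subset X^*$.

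## 2 Definitions and Preliminaries

For $h\ne0$ put

$$r_\varphi(x^*;h):=\frac{\varphi(\bar x+h)-\varphi(\bar x)-\langle x^*,h\rangle}{\|h\|}.$$

This quotient is affine, weak\* continuous, and $1$-Lipschitz in $x^*$ whenever it is finite. In particular, Fréchet subdifferentials are convex and norm closed. Unless stated otherwise, $\varphi$ is any function finite at $\bar x$, and $\psi$ satisfies

$$\psi\ \text{ is finite near }\bar x\quad\text{and}\quad C:=\widehat\partial\psi(\bar x)\neq\emptyset.\tag{A}$$

Remark 3.2 shows that nothing is lost by this assumption. For small $h\neq0$ we have

$$r_\varphi(x^*+y^*;h)=r_{\varphi-\psi}(x^*;h)+r_\psi(y^*;h).\tag{2.1}$$

We call $\psi$ *subtractable* at $\bar x$ if (1.1) is an equality for every $\varphi$.

A *null sequence* is a sequence of nonzero vectors converging to $0$ in norm. We associate three constants with $\psi$ and $\bar x$:

$$\rho:=\max\Big\{0,\ \limsup_{h\to0}\ \inf_{y^*\in C}r_\psi(y^*;h)\Big\},\tag{2.2}$$

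$$\kappa:=\sup_{(h_k)\text{ null}}\ \inf_{y^*\in C}\ \liminf_{k\to\infty}r_\psi(y^*;h_k),\tag{2.3}$$

$$\pi:=\inf_{\emptyset\ne F\subset C\text{ finite}}\ \limsup_{h\to0}\ \min_{y^*\in F}r_\psi(y^*;h).\tag{2.4}$$

Thus $\rho$ measures the first-order excess of $\psi(\bar x+\cdot)-\psi(\bar x)$ over $\sigma_C$, and $\pi$ measures its excess over maxima of finitely many subgradients. We often refer to the expansion

$$\psi(\bar x+h)=\psi(\bar x)+\sigma_C(h)+o(\|h\|).\tag{2.5}$$

**Proposition 2.1 (relations between the constants).** *Under* (A) *the following hold.*

(i) $0\le\rho\le\kappa\le\pi$.

(ii) *If $C$ is unbounded, then $\kappa=\infty$.*

(iii) *If $C$ is bounded and* (2.5) *holds, then $\rho=0$ and $\pi$ is the inner Hausdorff measure of noncompactness of $C$:*

$$\pi=\inf\big\{\eta>0\ \big|\ C\subset F+\eta\mathbb B^*\text{ for some finite }F\subset C\big\}.$$

**Proof.** (i) The definition of $C$ gives $\kappa\ge0$. A null sequence realizing the upper limit in (2.2) then shows that $\rho\le\kappa$. Given a null sequence and a finite $F\subset C$, some element of $F$ minimizes $r_\psi(\cdot;h_k)$ over $F$ for infinitely many $k$. Hence $\kappa\le\pi$.

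(ii) The uniform boundedness principle gives a unit vector $u$ with $\sigma_C(u)=\infty$. Since $\liminf_k r_\psi(0;u/k)\ge\langle y^*,u\rangle$ for all $y^*\in C$, we have $r_\psi(0;u/k)\to\infty$. Thus $r_\psi(y^*;u/k)\to\infty$ for every $y^*$.

(iii) Clearly $\rho=0$. By (2.5), the upper limit in (2.4) equals $\sup_{\|u\|=1}[\sigma_C(u)-\sigma_F(u)]$. By separation, this is the least $\eta\ge0$ with $C\subset\operatorname{co}F+\eta\mathbb B^*$. It remains to note that $\operatorname{co}F$ is a norm compact subset of $C$, so it has arbitrarily fine finite nets in $C$. $\triangle$

We need the following consequence of the theorems of Odell and Rosenthal [12] and Bourgain, Fremlin, and Talagrand [4].

**Proposition 2.2 (sequential description of weak\* closures).** *Let $W$ be a separable Banach space containing no isomorphic copy of $\ell_1$, and let $S\subset W$ be bounded. Then every point of the weak\* closure of $S$ in $W^{**}$ is the weak\* limit of a sequence from $S$.*

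A bounded linear operator is *completely continuous* if it maps weakly convergent sequences to norm convergent ones. The space $X$ has the *reciprocal Dunford–Pettis property* if every completely continuous operator from $X$ to a Banach space is weakly compact. By Rosenthal's $\ell_1$-theorem [15], this holds if $X$ contains no copy of $\ell_1$, in particular if $X$ is Asplund. By Grothendieck [7], it holds for spaces of continuous functions on compact sets, and hence for $L_\infty$.

## 3 Two-Sided Calculus of Fréchet Subgradients

We begin with the reverse inclusion in an arbitrary Banach space. For $\varepsilon=0$, the first inclusion in (3.1) is the rule (1.1).

**Theorem 3.1 (two-sided difference rule with the optimal constant).** *Let $\psi$ satisfy* (A).

(i) *For every $\varphi$ finite at $\bar x$ and every $\varepsilon\in[0,\infty)$,*

$$\widehat\partial_\varepsilon(\varphi-\psi)(\bar x)\subset\bigcap_{y^*\in C}\big[\widehat\partial_\varepsilon\varphi(\bar x)-y^*\big]\subset\widehat\partial_{\varepsilon+\kappa}(\varphi-\psi)(\bar x).\tag{3.1}$$

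(ii) *For every $a\in(0,\kappa)$ there is a function $\varphi$, finite near $\bar x$, such that*

$$\widehat\partial\varphi(\bar x)=C\quad\text{and}\quad\liminf_{h\to0}r_{\varphi-\psi}(0;h)\le-a.$$

*If $\psi$ is Lipschitz continuous around $\bar x$, then $\varphi$ can be chosen so as well. Thus no smaller constant can replace $\kappa$ in* (3.1), *even for $\varepsilon=0$.*

**Proof.** The first inclusion follows by taking lower limits in (2.1). For the second, let $x^*$ belong to the intersection, and choose a null sequence with

$$r_{\varphi-\psi}(x^*;h_k)\to\beta:=\liminf_{h\to0}r_{\varphi-\psi}(x^*;h).$$

We may assume that $\kappa<\infty$ and $\beta<\infty$. Given $\eta>0$, there is $y^*\in C$ with $r_\psi(y^*;h_k)<\kappa+\eta$ for infinitely many $k$. Since $x^*+y^*\in\widehat\partial_\varepsilon\varphi(\bar x)$, identity (2.1) along these indices gives $-\varepsilon\le\beta+\kappa+\eta$. This proves (i).

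For (ii), choose a null sequence such that

$$\liminf_{k\to\infty}r_\psi(y^*;h_k)>a\quad\text{for all }y^*\in C.\tag{3.2}$$

Put $\varphi(x):=\psi(x)-\theta(x-\bar x)$, where $\theta(h_k):=a\|h_k\|$ and $\theta:=0$ elsewhere. If $\psi$ is Lipschitz continuous around $\bar x$ with modulus $\ell$, use instead the Lipschitz function

$$\theta(h):=\sup_k\ \max\big\{0,\ a\|h_k\|-2(\ell+a)\|h-h_k\|\big\}.$$

In both cases $\theta\ge0$, $\theta(0)=0$, and $\theta(h_k)\ge a\|h_k\|$. This gives $\widehat\partial\varphi(\bar x)\subset C$ and the asserted bound on the lower limit.

Fix $y^*\in C$ and let $w(h):=\psi(\bar x+h)-\psi(\bar x)-\langle y^*,h\rangle$. We claim that $w(h)\ge\theta(h)$ for all small $h$ with $\theta(h)>0$. For the first choice of $\theta$ this follows from (3.2). For the second, positivity of the $k$th term forces $\|h_k\|<2\|h\|$, so $k$ is large when $h$ is small. Since $\|y^*\|\le\ell$, we then have

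$$w(h)\ge w(h_k)-2\ell\|h-h_k\|\ge a\|h_k\|-2\ell\|h-h_k\|,$$

and the claim follows. Consequently $w-\theta\ge\min\{w,0\}$ near $0$, which implies $y^*\in\widehat\partial\varphi(\bar x)$. $\triangle$

Taking $\psi=-\varphi_1$ and $\varphi=\varphi_2$ gives the corresponding two-sided version of the sum rule in [11, Theorem 3.1(ii)].

**Remark 3.2 (necessity of the standing assumption).** Let $\psi$ be finite at $\bar x$ and violate (A). Then no reverse inclusion with a finite constant holds for all $\varphi$.

If $C=\emptyset$, the intersection in (1.1) is $X^*$. On the other hand, $\widehat\partial_\varepsilon(\varphi-\psi)(\bar x)\ne X^*$ for $\varphi=\psi$ and finite $\varepsilon$, where the difference of two equal infinite values is read as $0$.

If $C\neq\emptyset$, then $\psi(\bar x+h_k)=\infty$ along a null sequence. Let $\varphi$ equal $\psi(\bar x)+\|h_k\|^{1/2}$ at $\bar x+h_k$ and $\psi$ elsewhere. Then $0$ belongs to the intersection, while $(\varphi-\psi)(\bar x+h_k)=-\infty$.

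Since $\kappa\le\pi$, the rule (3.1) always holds with $\pi$ in place of $\kappa$. To decide when $\pi$ is optimal we need a topological lemma. Its proof is the standard argument that $K$-analytic sets are Lindelöf.

**Lemma 3.3 (Lindelöf property of Fréchet subdifferentials).** *For every $m\in\mathbb N$, each cover of $C^m$ by weak\* open subsets of $(X^*)^m$ has a countable subcover.*

**Proof.** The sets

$$K_{ij}:=\big\{y^*\in j\mathbb B^*\ \big|\ r_\psi(y^*;h)\ge-1/i\ \text{ whenever }0<\|h\|\le1/j\big\}$$

are weak\* compact and increase with $j$, and $C^m=\bigcap_i\bigcup_jK_{ij}^m$. Suppose that some cover has no countable subcover. We can then choose $j_1,j_2,\dots$ inductively so that, with $L_n:=\bigcap_{i\le n}K_{ij_i}^m$, no set $C^m\cap L_n$ is covered by countably many members.

The compact set $\bigcap_nL_n$ lies in $C^m$, and hence in a union $O$ of finitely many members. The compact sets $L_n\setminus O$ decrease and have empty intersection. Thus $L_n\subset O$ for some $n$, a contradiction. $\triangle$

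**Theorem 3.4 (computation of the optimal constant).** *For a Banach space $X$ the following are equivalent.*

(a) *$X$ contains no isomorphic copy of $\ell_1$.*

(b) *$\kappa=\pi$ for all $\psi$ and $\bar x$ satisfying* (A).

(c) *$\kappa=\pi$ whenever $\psi$ is an equivalent norm and $\bar x=0$, both constants being computed in the original norm.*

**Proof.** (a)$\Rightarrow$(b). Fix a real number $a<\pi$. It suffices to show that $\kappa\ge a$.

We first reduce the problem to countably many increments, following Arkhangel'skii's argument for the tightness of function spaces [2]. For each $m$ consider the weak\* open sets

$$\big\{(y_1^*,\dots,y_m^*)\ \big|\ r_\psi(y_i^*;h)>a\text{ for }i=1,\dots,m\big\},$$

indexed by those $h$ with $0<\|h\|<1/m$ for which $\psi(\bar x+h)$ is finite. They cover $C^m$ because $a<\pi$. By Lemma 3.3, a countable set $H_m$ of indices suffices. Put $H:=\bigcup_mH_m$. For every nonempty finite $F\subset C$ and every $n$, the set

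$$H(F,n):=\big\{h\in H\ \big|\ \|h\|<1/n,\ \ r_\psi(y^*;h)>a\text{ for all }y^*\in F\big\}$$

is nonempty: list $F$, with repetitions, as a point of $C^m$ with $m\ge\max\{n,|F|\}$. These sets therefore form a filter base.

Let $Z$ be the closed linear span of $H$. The space $W:=Z\times\mathbb R^2$ is separable and contains no copy of $\ell_1$. Define a bounded map $J\colon H\to W$ by

$$J(h):=\Big(\frac h{\|h\|},\ \tanh r_\psi(0;h),\ \|h\|\Big).$$

By compactness, the weak\* closures of the sets $J(H(F,n))$ in $W^{**}$ have a common point, necessarily of the form $(\xi,s,0)$. For $y^*\in C$ and $h\in H(\{y^*\},1)$ we have $r_\psi(0;h)>a+\langle y^*,h/\|h\|\rangle$. Passing to the closure gives

$$s\ge\tanh\big(a+\langle\xi,y^*|_Z\rangle\big)\quad\text{for all }y^*\in C.\tag{3.3}$$

Proposition 2.2 provides $h_k\in H$ such that $J(h_k)\to(\xi,s,0)$ weak\*. Then $(h_k)$ is a null sequence, and $r_\psi(0;h_k)$ converges to the number $q\in[-\infty,\infty]$ with $\tanh q=s$. By (3.3),

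$$\lim_{k\to\infty} r_\psi(y^*;h_k)=q-\langle\xi,y^*|_Z\rangle\ge a\quad\text{for all }y^*\in C.$$

Hence $\kappa\ge a$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that there are $c>0$ and unit vectors $z_n$ with $\|\sum t_nz_n\|\ge c\sum|t_n|$ for all finite sums. We construct a norm with $\kappa<\pi$, using a lifted measure in the manner of Pełczyński [13]. By the Hahn–Banach theorem, the map $x^*\mapsto(\langle x^*,z_n\rangle/c)_n$ sends the weak\* compact set

$$K:=\big\{x^*\in\mathbb B^*\ \big|\ |\langle x^*,z_n\rangle|=c\text{ for all }n\big\}$$

continuously onto $\{-1,1\}^{\mathbb N}$. Radon probability measures lift through continuous surjections of compact spaces. Hence $K$ carries a Radon probability $\mu$ whose image is the uniform product measure. Put

$$p(x):=\int_K|\langle x^*,x\rangle|\,d\mu(x^*),\qquad\psi(x):=\|x\|+p(x).$$

Then $\psi$ is an equivalent norm, $C=\widehat\partial\psi(0)\supset\mathbb B^*$, and $p(z_n-z_m)=c$ for $n\ne m$.

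Let $(h_k)$ be a null sequence and $u_k:=h_k/\|h_k\|$. Pass to a subsequence along which $p(u_k)$ converges, say to $b$. Fatou's lemma for upper limits gives

$$b\le\int_K\limsup_{k\to\infty}|\langle x^*,u_k\rangle|\,d\mu(x^*).$$

So some $y^*\in\mathbb B^*\subset C$ satisfies $\limsup_k\langle y^*,u_k\rangle\ge b$. For this functional $\liminf_kr_\psi(y^*;h_k)\le1+b-b=1$. Thus $\kappa\le1$.

Now let $F\subset C$ be finite and $\eta>0$. By the Bolzano–Weierstrass theorem there are $n\ne m$ such that $z:=z_n-z_m$ satisfies $|\langle y^*,z\rangle|\le\eta$ for all $y^*\in F$. Since $2c\le\|z\|\le2$,

$$r_\psi(y^*;tz)\ge1+\frac c2-\frac\eta{2c}\quad\text{for all }t>0,\ y^*\in F.$$

Therefore $\pi\ge1+c/2>\kappa$, and (c) fails. $\triangle$

We turn to the case of equality.

**Theorem 3.5 (characterization of equality in the difference rule).** *Let $X$ be any Banach space, and let $\psi$ satisfy* (A). *The following are equivalent.*

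(a) *$\psi$ is subtractable at $\bar x$.*

(b) $\kappa=0$.

(c) *$C$ is bounded, the expansion* (2.5) *holds, and every bounded sequence $(u_k)$ in $X$ satisfies*

$$\limsup_{k\to\infty}\sigma_C(u_k)=\sup_{y^*\in C}\ \limsup_{k\to\infty}\,\langle y^*,u_k\rangle.\tag{3.4}$$

*These conditions always follow from the next one, and they are equivalent to it if $X$ has the reciprocal Dunford–Pettis property.*

(d) *$C$ is norm compact and the expansion* (2.5) *holds.*

**Proof.** The equivalence of (a) and (b) is contained in Theorem 3.1, and (d) implies (b) by Proposition 2.1.

(b)$\Rightarrow$(c). The set $C$ is bounded by Proposition 2.1(ii). In (3.4) only the inequality "$\le$" needs proof. Pass to a subsequence along which $\sigma_C(u_k)$ tends to its upper limit $s$ and $\|u_k\|$ converges. The case $\|u_k\|\to0$ is trivial, and otherwise we may normalize to $\|u_k\|=1$.

Choose $y_k^*\in C$ with $\langle y_k^*,u_k\rangle>\sigma_C(u_k)-1/k$, and then $t_k\in(0,1/k)$ with $r_\psi(y_k^*;t_ku_k)>-1/k$. For all $y^*\in C$ we get

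$$r_\psi(y^*;t_ku_k)\ge\sigma_C(u_k)-\langle y^*,u_k\rangle-2/k.$$

Since $\kappa=0$, it follows that $\inf_{y^*\in C}[s-\limsup_k\langle y^*,u_k\rangle]\le0$. This proves (3.4).

The upper estimate in (2.5) holds because $\rho\le\kappa=0$. If the lower estimate failed, there would be $\eta>0$ and a null sequence such that $u_k:=h_k/\|h_k\|$ satisfies $r_\psi(0;h_k)\le\sigma_C(u_k)-\eta$ and $\sigma_C(u_k)$ converges. By (3.4), some $y^*\in C$ would then satisfy $\liminf_kr_\psi(y^*;h_k)\le-\eta/2$. This contradicts the definition of $C$.

(c)$\Rightarrow$(b). Given a null sequence, put $u_k:=h_k/\|h_k\|$ and pass to a subsequence along which $\sigma_C(u_k)$ converges. By (2.5),

$$r_\psi(y^*;h_k)=\sigma_C(u_k)-\langle y^*,u_k\rangle+o(1).$$

Hence (3.4) gives $\inf_{y^*\in C}\liminf_kr_\psi(y^*;h_k)\le0$.

(c)$\Rightarrow$(d) under the reciprocal Dunford–Pettis property. Define $T\colon X\to\ell_\infty(C)$ by $Tx:=(\langle y^*,x\rangle)_{y^*\in C}$, so that $\|Tx\|=\max\{\sigma_C(x),\sigma_C(-x)\}$. Applying (3.4) to $\pm u_k$, we obtain for bounded sequences

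$$\big[\langle y^*,u_k\rangle\to0\ \text{ for all }y^*\in C\big]\ \Longrightarrow\ \|Tu_k\|\to0.\tag{3.5}$$

Thus $T$ is completely continuous, and therefore weakly compact. Every bounded sequence in $X$ then has a subsequence $(x_k)$ such that $\langle y^*,x_k\rangle$ converges for each $y^*\in C$. Applying (3.5) to $x_{k_n}-x_{l_n}$, with arbitrary $k_n,l_n\to\infty$, shows that $(Tx_k)$ is norm Cauchy. So $T$ is compact, and $T^*$ is compact by Schauder's theorem. The norm closed set $C$ is the image under $T^*$ of the coordinate functionals, and hence it is norm compact. $\triangle$

For convex $\psi$, the criterion can be read from the subdifferential mapping of convex analysis. This complements the DC rule of [11, Corollary 3.2].

**Corollary 3.6 (subtracting a convex function).** *Let $X$ have the reciprocal Dunford–Pettis property, and let $\psi$ be convex, and finite and continuous at $\bar x$. Then $\psi$ is subtractable at $\bar x$ if and only if every sequence $x_k^*\in\partial\psi(x_k)$ with $x_k\to\bar x$ has a norm convergent subsequence.*

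**Proof.** Assume the latter property and let $(h_k)$ be a null sequence. For large $k$ pick $x_k^*\in\partial\psi(\bar x+h_k)$. A subsequence converges in norm to some $y^*\in C$, and $r_\psi(y^*;h_k)\le\|x_k^*-y^*\|$. Thus $\kappa=0$.

Conversely, let Theorem 3.5(d) hold, and let $\ell$ be a local Lipschitz modulus of $\psi$. Given $\eta>0$, fix a sufficiently small $\delta>0$. For $\|h\|=\delta$ and large $k$ we have

$$\langle x_k^*,h\rangle\le\psi(x_k+h)-\psi(x_k)\le\sigma_C(h)+\eta\delta+2\ell\|x_k-\bar x\|.$$

By separation, $x_k^*\in C+2\eta\mathbb B^*$ for large $k$. So $\operatorname{dist}(x_k^*;C)\to0$, and the compactness of $C$ completes the proof. $\triangle$

We next compare these results with [1]. A function $\varphi$ is *approximately starshaped* at $\bar x$ if for every $\eta>0$ there is $\delta>0$ such that

$$\varphi(\bar x+th)\le(1-t)\varphi(\bar x)+t\varphi(\bar x+h)+\eta t(1-t)\|h\|\quad\text{for }\|h\|\le\delta,\ t\in(0,1).\tag{3.6}$$

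**Proposition 3.7 (optimal constant for approximately starshaped functions).** *Let $\psi$ satisfy* (A). *If $\varphi$ is approximately starshaped at $\bar x$, then* (3.1) *holds with $\rho$ in place of $\kappa$. No smaller nonnegative constant works for all convex $\varphi$, even for $\varepsilon=0$. In particular,* (1.1) *is an equality for all approximately starshaped $\varphi$ if and only if $\rho=0$.*

**Proof.** Inequality (3.6) implies $r_\varphi(z^*;th)\le r_\varphi(z^*;h)+\eta$. Letting $t\downarrow0$, we get $r_\varphi(z^*;h)\ge-\varepsilon-\eta$ for all $z^*\in\widehat\partial_\varepsilon\varphi(\bar x)$ and $0<\|h\|\le\delta$. If $x^*$ belongs to the intersection in (3.1), then (2.1) yields

$$r_{\varphi-\psi}(x^*;h)\ge-\varepsilon-\eta-\inf_{y^*\in C}r_\psi(y^*;h)$$

for small $h$. Hence $x^*\in\widehat\partial_{\varepsilon+\rho}(\varphi-\psi)(\bar x)$.

For the convex function $\varphi=\sigma_C(\cdot-\bar x)$, the origin belongs to the intersection in (1.1), and $r_{\varphi-\psi}(0;h)=-\inf_{y^*\in C}r_\psi(y^*;h)$. This proves optimality. $\triangle$

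The assumptions of [1] imply $\rho=0$. Indeed, gap-continuity means that for every $\eta>0$ and all small $h$ there are $z^*\in\widehat\partial\psi(\bar x+h)$ and $y^*\in C$ with $\|z^*-y^*\|<\eta$. Write (3.6) for $\psi$, subtract $\psi(\bar x+h)$, divide by $1-t$, and let $t\uparrow1$. This gives $r_\psi(z^*;h)\le\eta$, and so $r_\psi(y^*;h)\le2\eta$.

Finally, we reverse the chain rule of [11, Corollary 3.8]. As in that paper, $\widehat\partial^+\vartheta(\bar y):=-\widehat\partial(-\vartheta)(\bar y)$.

**Theorem 3.8 (two-sided chain rule).** *Let $f\colon X\to Y$ be Lipschitz continuous around $\bar x$ with modulus $\ell>0$. Let $\vartheta\colon Y\to\overline{\mathbb R}$ be finite near $\bar y:=f(\bar x)$ with $\widehat\partial^+\vartheta(\bar y)\ne\emptyset$, and let $\kappa$ be the constant* (2.3) *of $-\vartheta$ at $\bar y$. Then*

$$\widehat\partial(\vartheta\circ f)(\bar x)\subset\bigcap_{y^*\in\widehat\partial^+\vartheta(\bar y)}\widehat\partial\langle y^*,f\rangle(\bar x)\subset\widehat\partial_{\ell\kappa}(\vartheta\circ f)(\bar x).$$

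*In particular, both inclusions are equalities if $-\vartheta$ is subtractable at $\bar y$.*

**Proof.** The first inclusion is [11, Corollary 3.8]. For the second, assume $\kappa<\infty$ and let $x^*$ belong to the intersection. Choose a null sequence along which $r_{\vartheta\circ f}(x^*;h_k)$ tends to $\beta:=\liminf_{h\to0}r_{\vartheta\circ f}(x^*;h)$, and put $v_k:=f(\bar x+h_k)-\bar y$. Then

$$r_{\langle y^*,f\rangle}(x^*;h_k)=r_{\vartheta\circ f}(x^*;h_k)+\frac{\|v_k\|}{\|h_k\|}\,r_{-\vartheta}(-y^*;v_k),$$

where $r_{-\vartheta}$ is taken at $\bar y$ and the last term is $0$ if $v_k=0$. If $v_k=0$ infinitely often, then $\beta\ge0$. Otherwise, for each $\eta>0$ some $y^*\in\widehat\partial^+\vartheta(\bar y)$ makes the last term at most $\ell(\kappa+\eta)$ infinitely often. Hence $\beta\ge-\ell\kappa$. $\triangle$

## 4 Examples of Equality and Its Failure

**Example 4.1 (nonconvex subtractable functions).** Let $G\colon X\to Y$ be Fréchet differentiable at $\bar x$ with compact derivative $A$, and let $g\colon Y\to\mathbb R$ be convex and continuous. The directional difference quotients of $g$ converge uniformly on compact sets of directions. Hence $\psi:=g\circ G$ satisfies (2.5) with the norm compact set $C=A^*\partial g(G(\bar x))$, and so it is subtractable at $\bar x$. This covers maxima of finitely many functions that are merely Fréchet differentiable at $\bar x$.

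**Example 4.2 (explicit constants).** Let $X$ be infinite-dimensional with no copy of $\ell_1$. For $\psi=\|\cdot\|$ and $\bar x=0$, Proposition 2.1(iii) and Theorem 3.4 give $\rho=0$ and $\kappa=1$. So the restriction on $\varphi$ in [1] cannot simply be dropped.

Next let $X=L_2[0,1]$ and $\psi(x)=\int|x|$, and put $S:=\{t\mid\bar x(t)=0\}$. Here $C=\operatorname{sgn}\bar x+\{v\mid |v|\le1_S\}$. The remainder in (2.5) is nonnegative and at most

$$2\|h\|\big(\operatorname{meas}\{0<|\bar x|<|h|\}\big)^{1/2}=o(\|h\|).$$

The choice $F=\{\operatorname{sgn}\bar x\}$ in Proposition 2.1(iii) gives $\pi\le(\operatorname{meas}S)^{1/2}$. A sequence $v_k\to0$ weakly with $|v_k|=1_S$ gives the opposite inequality. Thus $\kappa=(\operatorname{meas}S)^{1/2}$.

For $C=\mathbb B^*$, condition (3.4) is a form of the quantitative Schur property studied by Kalenda and Spurný [9] and Kalenda [8]. The next example rests on the familiar gliding hump argument behind that property.

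**Example 4.3 (equality without compactness).** Let $P\colon X\to\ell_1$ be a bounded linear surjection, for instance the identity of $\ell_1$. Then $\psi:=\|P\cdot\|_1$ is subtractable at $0$, although $C$, the image under $P^*$ of the unit ball of $\ell_\infty$, is not norm compact.

It suffices to verify (3.4) for the norm of $\ell_1$. Every bounded sequence has a subsequence of the form $u_k=u+v_k+w_k$, where the $v_k$ have successive finite supports and $\|w_k\|\to0$. Given $\eta>0$, choose $n$ with $\sum_{i>n}|u(i)|<\eta$. Let $y^*$ equal $\operatorname{sgn}u$ on $\{1,\dots,n\}$, equal $\operatorname{sgn}v_k$ on each support lying beyond $n$, and vanish elsewhere. Then $\langle y^*,u_k\rangle\ge\|u_k\|-2\eta-o(1)$, which gives (3.4).

One might expect complemented copies of $\ell_1$ to be the only obstruction to (d) in Theorem 3.5. The following construction shows otherwise. It uses amalgamation in the spirit of Bourgain and Pisier [5], restricted by a Schreier-type admissibility condition.

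**Theorem 4.4 (a subtractable norm with no complemented $\ell_1$).** *There is a separable infinite-dimensional Banach space that has no complemented copy of $\ell_1$ and whose norm is subtractable at $0$.*

**Proof.** *Construction.* Let $\mathcal F$ be the family of finite subsets of $\mathbb N$. We define finite-dimensional spaces $E_j$ and functions $\nu_j\colon\mathcal F\to[0,1]$ recursively.

Suppose that they are known for all indices less than $j$. For $x=(x(l))$ in $(\bigoplus_{l<j}E_l)_{\ell_1}$ put $\nu_x:=\sum_l\|x(l)\|\nu_l$. Call a tuple $(x_1,\dots,x_m)$ of vectors with rational coordinates in the unit ball of this space *admissible* if

$$\nu_{x_i}(A)\le\nu_{x_1}(A)+1/m\quad\text{for all }i\le m\text{ and }A\subset\{1,\dots,m\}.$$

The tuple $(0)$ is always admissible. Choose an admissible tuple $(x_{j1},\dots,x_{jm_j})$. Let $E_j:=\ell_\infty(\{-1,1\}^{m_j})$, and let $s_{j1},\dots,s_{jm_j}\in E_j$ be the coordinate functions; they form an isometric $\ell_1^{m_j}$-basis. Put

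$$\nu_j(A):=1\ \text{ if }j\in A,\qquad\nu_j(A):=\tfrac12\max_i\nu_{x_{ji}}(A)\ \text{ if }j\notin A.$$

Countably many tuples become available at each stage, so we can arrange that every admissible tuple is eventually chosen.

Let $L:=(\bigoplus_jE_j)_{\ell_1}$. Let $X$ be the quotient of $L$ by the closed span of the vectors $s_{ji}-x_{ji}/5$, with quotient map $Q$. Then $\mathbb B^*$ consists of the sequences $c=(c_j)$, $c_j\in E_j^*$, such that for all $j$

$$\|c_j\|\le1\quad\text{and}\quad\langle c_j,s_{ji}\rangle=\tfrac15\langle c,x_{ji}\rangle\ \text{ for }i\le m_j.\tag{4.1}$$

The right-hand sides involve only $c_1,\dots,c_{j-1}$. By the Hahn–Banach theorem, every finite sequence satisfying (4.1) extends to an element of $\mathbb B^*$. Since $\dim E_j>m_j$, each $j$ is the first nonzero position of some $c\in\mathbb B^*$. Thus $X$ is infinite-dimensional.

*Step 1: an extension estimate.* Let $c\in\mathbb B^*$, let $c'_1,\dots,c'_{j-1}$ satisfy (4.1), and put $\delta:=\max_i|\langle c'-c,x_{ji}\rangle|\le2$. We claim that $c_j'$ can be chosen to satisfy (4.1) and

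$$\|c_j'-c_j\|\le\delta/2.\tag{4.2}$$

For $\delta=0$ take $c_j'=c_j$. Otherwise put $t:=\delta/4$. The numbers $\frac15\langle c,x_{ji}\rangle+\frac1{5t}\langle c'-c,x_{ji}\rangle$ lie in $[-1,1]$, so they are the values $\langle b,s_{ji}\rangle$ of some $b\in E_j^*$ with $\|b\|\le1$. Then $c_j':=(1-t)c_j+tb$ has the required properties.

*Step 2: vanishing tails.* In the compact metrizable space $[0,1]^{\mathcal F}$, let $\mathcal N$ be the closure of $\{0,\nu_1,\nu_2,\dots\}$ and $\mathcal M$ its closed convex hull. Then $\nu_x\in\mathcal M$ for every finitely supported $x\in L$ with $\|x\|\le1$. Put

$$e(\nu):=\lim_{n\to\infty}\sup\{\nu(A)\mid A\in\mathcal F,\ A\subset(n,\infty)\},\qquad\bar e:=\sup_{\nu\in\mathcal M}e(\nu)\le1.$$

We claim that $\bar e=0$. By induction, $\nu_j(A)=0$ for $A\subset(j,\infty)$, so $e(\nu_j)=0$. Any other nonzero $\nu\in\mathcal N$ is a limit of $\nu_j$ along indices tending to infinity. After passing to a subsequence, one of two cases occurs.

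- The number $m_j$ is constant and $\nu_{x_{ji}}\to\mu_i\in\mathcal M$ for each $i$. Then $\nu=\frac12\max_i\mu_i$.
- We have $m_j\to\infty$ and $\nu_{x_{j1}}\to\mu\in\mathcal M$. Then $\nu=\frac12\mu$ by admissibility.

Thus $e\le\bar e/2$ on $\mathcal N$. Every element of $\mathcal M$ is the barycenter of a probability measure on $\mathcal N$, so dominated convergence gives $e\le\bar e/2$ on $\mathcal M$. Hence $\bar e=0$.

*Step 3: the norm is subtractable.* By Theorem 3.5 it suffices to prove (3.4) for $C=\mathbb B^*$. After scaling and a perturbation tending to zero, we may assume that $u_k=Qx_k$ with $x_k$ finitely supported and $\|x_k\|\le1$. Choose $c^k\in\mathbb B^*$ with $\langle c^k,x_k\rangle=\|u_k\|$. Pass to a subsequence along which $\|u_k\|$ tends to its upper limit, $c^k\to c\in\mathbb B^*$ in each block, and $\nu_{x_k}\to\nu\in\mathcal M$.

Given $\eta>0$, Step 2 provides $n_0$ such that $\nu(A)<\eta$ for all finite $A\subset(n_0,\infty)$. We build $c'\in\mathbb B^*$, starting with $c'_l:=c_l$ for $l\le n_0$.

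Suppose that $c'$ is defined up to an index $n\ge n_0$, and let $A:=\{l\mid n_0<l\le n\}$. Choose $k$, larger than those chosen before, such that $\nu_{x_k}(A)<\eta$ and $\|c_l^k-c_l\|\le\eta$ for $l\le n_0$. Then

$$\|c'_l-c^k_l\|\le\eta+2\nu_l(A)\tag{4.3}$$

for all $l\le n$. If $j>n$ and (4.3) holds for $l<j$, then

$$\max_i|\langle c'-c^k,x_{ji}\rangle|\le\eta+2\max_i\nu_{x_{ji}}(A)=\eta+4\nu_j(A).$$

By (4.2) we can therefore choose $c_j'$ so that (4.3) holds for $l=j$. Extend $c'$ in this way beyond $n$ and beyond the support of $x_k$. Then

$$\langle c',x_k\rangle\ge\|u_k\|-\eta-2\nu_{x_k}(A)\ge\|u_k\|-3\eta.$$

Repeating the procedure, we obtain one $c'\in\mathbb B^*$ satisfying this inequality for infinitely many $k$. This proves (3.4).

*Step 4: there is no complemented $\ell_1$.* Otherwise there is a bounded linear surjection $T\colon X\to\ell_1$. After scaling $T$, the open mapping theorem gives finitely supported rational vectors $x_n$ in the unit ball of $L$ with $\langle e_n^*,TQx_n\rangle\ge1/2$, where $e_n^*$ are the coordinate functionals.

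Fix $m$. The points $(\nu_{x_n}(A))_{A\subset\{1,\dots,m\}}$ lie in a finite-dimensional cube, so some tuple $(x_{n_1},\dots,x_{n_m})$ with distinct indices is admissible. It was chosen at some stage $j$. Let $b_i\in E_j^*$ be the $j$th block of $(TQ)^*e_{n_i}^*$. Then $\|b_i\|\ge\langle b_i,s_{ji}\rangle\ge1/10$, while $\|\sum_i\pm b_i\|\le\|T\|$ for all signs.

Since $E_j^*=\ell_1^{2^m}$, we can apply the Khintchine and Cauchy–Schwarz inequalities in each coordinate to obtain

$$\|T\|\ge\operatorname*{Average}_{\pm}\Big\|\sum_i\pm b_i\Big\|\ge\frac1{\sqrt{2m}}\sum_i\|b_i\|\ge\sqrt{\frac m{200}}.$$

This is impossible for large $m$. $\triangle$

We do not know an exact description of the spaces in which subtractability forces $C$ to be norm compact. Criterion (c) of Theorem 3.5 applies in all spaces.

## 5 Stationarity and Sharp Minima in Difference Programming

Consider the problem of minimizing $\varphi-\psi$ over an arbitrary set $\Omega$ containing $\bar x$. Let $\varphi_\Omega$ equal $\varphi$ on $\Omega$ and $\infty$ elsewhere, and define the growth rate

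$$\gamma:=\liminf_{x\to\bar x,\ x\in\Omega\setminus\{\bar x\}}\frac{(\varphi-\psi)(x)-(\varphi-\psi)(\bar x)}{\|x-\bar x\|}.$$

We call $\bar x$ *stationary* if $\gamma\ge0$. The necessary conditions of [11, Section 4] are derived from the inclusion

$$\widehat\partial\psi(\bar x)\subset\widehat\partial\varphi_\Omega(\bar x).\tag{5.1}$$

We can now say how much descent this test may overlook.

**Proposition 5.1 (accuracy of the subdifferential test).** *Let $\psi$ satisfy* (A). *Stationarity implies* (5.1), *and* (5.1) *implies $\gamma\ge-\kappa$. The latter bound is the best one valid for all $\varphi$, even for $\Omega=X$. Thus* (5.1) *is equivalent to stationarity for all $\varphi$ and $\Omega$ if and only if $\psi$ is subtractable at $\bar x$.*

**Proof.** The inequality $\gamma\ge-\varepsilon$ means that $0\in\widehat\partial_\varepsilon(\varphi_\Omega-\psi)(\bar x)$. Apply Theorems 3.1 and 3.5. $\triangle$

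Our last result determines when the necessary condition for weak sharp minima in [11, Corollary 4.2], with a one-point solution set, has a first-order converse.

**Corollary 5.2 (characterization of sharp growth).** *Suppose that the norm of $X$ is subtractable at $0$, as it is in finite dimensions, in $\ell_1$, and in the space of Theorem* 4.4. *Let $\psi$ satisfy* (A) *and be subtractable at $\bar x$, and let $\alpha>0$. Then, for all $\varphi$ and $\Omega$,*

$$\gamma\ge\alpha\quad\Longleftrightarrow\quad\widehat\partial\psi(\bar x)+\alpha\mathbb B^*\subset\widehat\partial\varphi_\Omega(\bar x).\tag{5.2}$$

*If the norm is not subtractable at $0$, then* (5.2) *fails for $\psi=0$, $\Omega=X$, and some $\varphi$ that is Lipschitz continuous around $\bar x$.*

**Proof.** Since $\psi$ is subtractable, the inclusion in (5.2) is equivalent to $\alpha\mathbb B^*\subset\widehat\partial(\varphi_\Omega-\psi)(\bar x)$. The function $\alpha\|\cdot-\bar x\|$ is also subtractable at $\bar x$, and its subdifferential there is $\alpha\mathbb B^*$. So the last inclusion is equivalent to

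$$0\in\widehat\partial\big(\varphi_\Omega-\psi-\alpha\|\cdot-\bar x\|\big)(\bar x),$$

that is, to $\gamma\ge\alpha$.

If the norm is not subtractable, apply Theorem 3.1(ii) to $\alpha\|\cdot-\bar x\|$. It gives a Lipschitz function $\varphi$ with $\widehat\partial\varphi(\bar x)=\alpha\mathbb B^*$ whose growth rate is less than $\alpha$. $\triangle$
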